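# On unavoidable saddle points of quadratic low-rank matrix optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean distance to a matrix of rank $k$ has a single critical point on the manifold of rank-$k$ matrices. In matrix sensing, restricted isometry properties (RIP) are known to preserve the uniqueness of the local minimum. We ask whether the measurements can be designed so that saddle points remain absent as well. Among operators that identify rank-$k$ matrices, this turns out to be possible only for the Euclidean distance itself, up to a change of bases. Moreover, compression forces many critical points. For any $d$ linear measurements of $m\times n$ matrices with no rank-one matrix in their kernel, almost every noiseless rank-one problem has at least $mn/d$ critical points, and this bound is attained after rounding up. For fixed rank $k$ and nondegenerate critical points the optimal order is $(mn/d)^k$. With generic noise there are always at least $\binom{\min(m,n)}{k}$ critical points.

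## 1 Introduction

Let $\mathsf F\colon\mathbb R^{m\times n}\to\mathbb R^d$ be a linear map and $b\in\mathbb R^d$. Up to a constant, the least squares error $\frac12\|\mathsf F[X]-b\|^2$ equals

$$f_{\mathcal A,B}(X)=\tfrac12\langle \mathcal A[X],X\rangle_F-\langle B,X\rangle_F,\qquad \mathcal A=\mathsf F^T\mathsf F,\quad B=\mathsf F^T[b].$$

We study this function on the manifold $\mathcal M_k$ of matrices of rank $k$, whose closure is denoted by $\mathcal M_{\le k}$. Throughout, $1\le k<m\le n$. The problem is *noiseless* if $B=\mathcal A[X^*]$ for a *target* $X^*\in\mathcal M_k$.

Our assumptions involve only the positivity of the restricted spectral bounds

$$\lambda(\mathcal A,j)=\min\{\langle X,\mathcal A[X]\rangle_F : X\in\mathcal M_{\le j},\ \|X\|_F=1\}.$$

For instance, $\lambda(\mathcal A,2k)>0$ means that $\mathsf F$ is injective on $\mathcal M_{\le k}$. This is much weaker than the usual bounds on the RIP constant $\delta_{2k}$, where $\delta_j$ is the maximum of $|\langle X,\mathcal A[X]\rangle_F-1|$ over the same set of matrices.

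### 1.1 Problems with a single critical point

Uschmajew and Vandereycken [17, Proposition 2.1] observed that for $\mathcal A=\mathsf{Id}$ the target of a noiseless problem is the only critical point on $\mathcal M_k$. The familiar saddle points of $(U,V)\mapsto\|UV^T-X^*\|_F^2$ are all rank deficient, so working on the manifold removes them.

For operators with small RIP constants they obtained a weaker conclusion: every other critical point has a direction of negative curvature. This leaves open whether other critical points need to exist. Since the operator can often be chosen, we ask:

*Which operators admit a single critical point, and how many critical points are unavoidable when only $d$ measurements are taken?*

The question does not depend on a particular algorithm. Critical points on $\mathcal M_k$ are the same for every Riemannian metric, so preconditioning does not remove them. They are also fixed points of alternating least squares.

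### 1.2 Contributions and existing results

We first show that the observation above characterizes the Euclidean distance. Suppose $\lambda(\mathcal A,2k)>0$. Then either $\mathcal A[X]=LXR$ with positive definite $L$ and $R$, or almost every target has an additional critical point (Theorem 3.1).

Our main results quantify this in terms of the compression ratio $mn/d$. For $k=1$, every operator with $\lambda(\mathcal A,1)>0$ and almost every target satisfy

$$(\text{number of measurements})\cdot(\text{number of critical points})\ \ge\ mn \tag{1.1}$$

(Theorem 3.3). For general $k$ and $\lambda(\mathcal A,4k-2)>0$, almost every target has at least $q$ critical points, where $q\ge m(n-3k+2)/(2d)$. If the critical points are nondegenerate, their number is at least $q^k/(k!)^2$, and every Morse index below $q$ occurs (Theorem 3.4). Examples show that neither the constant in (1.1) nor the exponent $k$ can be improved.

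Finally, for every operator with $\lambda(\mathcal A,2k)>0$ and almost every $b$ there are at least $\binom mk$ critical points. The same holds in the noiseless case for almost every operator (Theorem 3.5).

Existing results under RIP describe the type and location of nonoptimal critical points. The sharp condition for the absence of spurious local minima is $\delta_{2k}<1/2$; see McRae and R. Y. Zhang [11]. T. Zhang [18] gives a sharp upper bound for the smallest singular value of a nonoptimal critical point in terms of its gradient. Whenever $\delta_{2k}<1/2$, all additional critical points found here are therefore strict saddles.

For the Euclidean distance to a generic matrix there are exactly $\binom mk$ critical points [6, 16]. Their relation to a perfect Morse function on the Grassmannian is explained in [8]. Complex critical points for generic weights are counted in [14]. Closest to our work, Kozhasov, Muniz, Qi and Sodomaco [7] used Morse theory to show that the Frobenius inner product minimizes the number of critical points of rank-one approximation of a generic matrix. Theorem 3.5 extends this to all ranks and to semidefinite operators.

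Such results for generic data do not apply to the noiseless problems of a given operator, whose data form a null set. For the identity, the count drops from $\binom mk$ to one on this set. We are not aware of earlier lower bounds for noiseless problems that hold for all measurement designs.

The proofs have two steps. In Section 2 we show by topological arguments that few critical points on $\mathcal M_k$ force a residual of low rank at some matrix of rank less than $k$. In Section 3 we show that such residuals can occur for many targets only if $d$ is large.

## 2 Properties of critical points

### 2.1 Ranks of residuals

The manifold $\mathcal M_j$ has dimension $j(m+n-j)$, and its tangent spaces are

$$T_X\mathcal M_j=\{CX+XD : C\in\mathbb R^{m\times m},\ D\in\mathbb R^{n\times n}\}\subseteq\mathcal M_{\le 2j}. \tag{2.1}$$

Hence $X\in\mathcal M_j$ is a critical point of $f=f_{\mathcal A,B}$ on $\mathcal M_j$ if and only if its *residual* $G=\mathcal A[X]-B$ satisfies

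$$X^TG=0,\qquad GX^T=0. \tag{2.2}$$

This includes $X=0$ as a critical point on $\mathcal M_0$. The *index* of a critical point is the number of negative eigenvalues of the Riemannian Hessian. The point is *nondegenerate* if this Hessian is invertible.

**Definition 2.1.** Let $\nu=\nu(\mathcal A,B)$ be the largest integer not exceeding $m-k+1$ such that every critical point on $\mathcal M_0,\dots,\mathcal M_{k-1}$ has a residual of rank at least $\nu$.

For $k=1$ we have $\nu=\operatorname{rank}(B)$. For $\mathcal A=\mathsf{Id}$ and $B\in\mathcal M_k$, dropping one term of an SVD of $B$ shows that $\nu=1$.

### 2.2 Reduction to the Grassmannian

Since $\mathcal M_k$ is not compact, we eliminate one factor, as is common in weighted low-rank approximation [9]. Assume $\lambda(\mathcal A,k)>0$, and let $\mathrm{Gr}$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^m$. For $\mathcal U\in\mathrm{Gr}$, let $X(\mathcal U)$ be the unique minimizer of $f$ among matrices with columns in $\mathcal U$, and set

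$$g(\mathcal U)=f(X(\mathcal U)).$$

We call a critical point $\mathcal U$ of $g$ *proper* if $X(\mathcal U)$ has rank $k$, and *deficient* otherwise. Negative curvature at rank deficient factorizations with nonzero residual is well known; see, e.g., [5]. We need a count of the negative directions.

**Lemma 2.2.** *The function $g$ is smooth and has the following properties.*

(i) *The map $\mathcal U\mapsto X(\mathcal U)$ is a bijection from the proper critical points of $g$ to the critical points of $f$ on $\mathcal M_k$. It preserves index and nondegeneracy.*

(ii) *Deficient critical points have index at least $\nu$. There are none if $\nu=m-k+1$.*

*Proof.* Let $[P\ P_\perp]$ be an orthogonal matrix such that the columns of $P$ span $\mathcal U$. The column spaces of $P+P_\perp Y$, with $Y\in\mathbb R^{(m-k)\times k}$, form a chart of $\mathrm{Gr}$. In this chart $g$ is the minimum over $V\in\mathbb R^{n\times k}$ of

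$$h(Y,V)=f\big((P+P_\perp Y)V^T\big).$$

The function $h$ is quadratic in $V$, and this block of its Hessian is positive definite. Thus $g$ and $X(\mathcal U)$ are smooth, and the critical points of $g$ and $h$ correspond to each other. At these points the Hessian of $g$ is the Schur complement of the positive definite block, so both Hessians have the same index and nullity. Where $V$ has rank $k$, the pair $(Y,V)$ is a chart of $\mathcal M_k$. This proves (i).

Now let $(0,V)$ be a critical point of $h$ with $\operatorname{rank}(V)<k$, and let $G$ be the residual of $X=PV^T$. The first-order conditions are $P^TG=0$ and $P_\perp^TGV=0$. They imply (2.2), and hence

$$\nu\le\operatorname{rank}(G)\le m-k.$$

Choose a unit vector $z$ with $Vz=0$. For all vectors $y$ and $v$,

$$(P+tP_\perp yz^T)(V+tvz^T)^T=X+t\,Pzv^T+t^2P_\perp yv^T.$$

Take $v$ in the row space of $G$ and $y=-\tau P_\perp^TGv$. The second derivative of $h$ in the direction $(yz^T,vz^T)$ is then

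$$\langle Pzv^T,\mathcal A[Pzv^T]\rangle_F-2\tau\|Gv\|^2.$$

For large $\tau$ this is negative definite in $v$. The index is therefore at least $\operatorname{rank}(G)$. ∎

### 2.3 Estimates for the number of critical points

Let $p_i$ be the number of partitions of $i$ into at most $k$ parts, each of size at most $m-k$. These are the Betti numbers of $\mathrm{Gr}$ with coefficients in $\mathbb Z_2$, and they sum to $\binom mk$; see [13, §§6–7].

**Proposition 2.3.** *Assume $\lambda(\mathcal A,k)>0$.*

(i) *The function $f$ has at least $\nu$ critical points on $\mathcal M_k$.*

(ii) *If all critical points on $\mathcal M_k$ are nondegenerate, then at least $p_i$ of them have index $i$, for every $i<\nu$. If in addition $\nu=m-k+1$, this holds for all $i$.*

*Proof.* We may assume that $\nu\ge1$ and that there are finitely many critical points on $\mathcal M_k$. In (ii) finiteness is automatic, since a discrete semialgebraic set is finite.

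The set $\mathcal D$ of deficient critical points is compact. By Lemma 2.2 it has a compact neighborhood that contains no proper critical point, and on which the Riemannian Hessian of $g$ has at least $\nu$ negative eigenvalues. Let $\chi$ be a smooth function supported in this neighborhood and equal to one near $\mathcal D$. Embed $\mathrm{Gr}$ in a Euclidean space and put $\tilde g=g+\chi a$, where $a$ is a small generic affine function.

For small $a$, the critical points of $\tilde g$ are the proper critical points of $g$ together with *new* ones in the interior of $\{\chi=1\}$. The new points have index at least $\nu$. By Sard's theorem they are nondegenerate, and hence finite in number. By adjusting the constant term of $a$ we arrange that their values differ from those of the proper critical points.

The Morse inequalities [12, §5] for $\tilde g$ now give the first assertion of (ii). If $\nu=m-k+1$, then $\mathcal D$ is empty, and they give the second.

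For (i) we use the cup product argument of Lusternik and Schnirelmann. Let $w\in H^1(\mathrm{Gr};\mathbb Z_2)$ be the first Stiefel–Whitney class of the tautological bundle. The subspaces containing a fixed $(k-1)$-dimensional space form a copy of $\mathbb{RP}^{m-k}$, on which $w$ restricts to the generator. Hence $w^{\nu-1}\neq0$.

For a regular value $c$, let $e(c)$ be the number of classes among $1,w,\dots,w^{\nu-1}$ whose restriction to $\{\tilde g\le c\}$ is nonzero. As $c$ increases, $e(c)$ grows from $0$ to $\nu$.

Passing the value of a new critical point attaches cells of dimension at least $\nu$. Restriction to the lower sublevel set is then injective on cohomology in degrees less than $\nu$, so $e$ does not change.

Let $c$ be the value of a proper critical point. For small $\varepsilon$, the gradient flow deforms $\{\tilde g\le c+\varepsilon\}$ into the union of two open sets: $\{\tilde g<c-\varepsilon\}$, and a disjoint union of balls around the critical points at level $c$. The class $w$ vanishes on the second set. If $w^i$ vanishes on the first, then $w^{i+1}$ vanishes on the union. Thus $e$ increases by at most one.

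It follows that the proper critical points take at least $\nu$ different values. ∎

## 3 Injectivity and its implications for critical points

It remains to bound $\nu$ from below. We write $\overline{\mathcal Y}$ for the real Zariski closure of a set $\mathcal Y$, and use the following standard facts [2, §2.8].

- A semialgebraic set has the same dimension as its Zariski closure.
- Polynomial maps do not increase dimension, and injective ones preserve it.
- The Zariski closure of a polynomial image of a vector space is irreducible. Its proper algebraic subsets therefore have smaller dimension.

Also, a subset of $\mathcal M_k$ of positive measure has Zariski closure $\mathcal M_{\le k}$, as one sees by substituting $X=UV^T$.

### 3.1 Noiseless case: operators with a single critical point

**Theorem 3.1.** *Assume $\lambda(\mathcal A,2k)>0$. The following statements are equivalent.*

(i) *$\mathcal A[X]=LXR$ with symmetric positive definite matrices $L$ and $R$.*

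(ii) *Every $X^*\in\mathcal M_k$ is the only critical point of $f_{\mathcal A,\mathcal A[X^*]}$ on $\mathcal M_k$.*

(iii) *The property in (ii) holds for a set of targets of positive measure in $\mathcal M_k$.*

*Proof.* Under (i), the substitution $X\mapsto L^{1/2}XR^{1/2}$ reduces (ii) to the case $\mathcal A=\mathsf{Id}$, which is [17, Proposition 2.1]. Clearly (ii) implies (iii).

Assume (iii). By Proposition 2.3, each of these targets has $\nu\le1<m-k+1$. Thus

$$\mathcal A[X^*]=\mathcal A[X]-G$$

for some $X\in\mathcal M_{\le k-1}$ and $G\in\mathcal M_{\le1}$ satisfying (2.2). Since $\lambda(\mathcal A,2k)>0$, we have $G\ne0$.

Let $\mathcal P$ consist of $(0,0)$ and all pairs in $\mathcal M_{\le k-1}\times\mathcal M_1$ that satisfy (2.2). With $\Pi_u=\|u\|^2I-uu^T$, this set is the image of the polynomial map

$$(u,v,U,V)\mapsto(\Pi_uUV^T\Pi_v,\ uv^T),$$

where $U$ and $V$ have $k-1$ columns. Choosing first $G$ and then $X$ shows that

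$$\dim\mathcal P=(m+n-1)+(k-1)(m+n-k-1)=\dim\mathcal M_k.$$

Hence $\mathcal Y=\overline{\{\mathcal A[X]-G:(X,G)\in\mathcal P\}}$ is irreducible of dimension at most $\dim\mathcal M_k$. By (iii) it contains $\mathcal A[\mathcal M_{\le k}]$, which has dimension $\dim\mathcal M_k$ by injectivity. Therefore

$$\mathcal Y=\overline{\mathcal A[\mathcal M_{\le k}]}.$$

Taking $X=0$, we see that the range of $\mathcal A$ contains all rank-one matrices. So $\mathcal A$ is invertible, and $\mathcal C=\mathcal A^{-1}$ is positive definite. The set $\mathcal A[\mathcal M_{\le k}]$ is then Zariski closed, which gives

$$\operatorname{rank}(\mathcal C[G]-X)\le k\quad\text{for all }(X,G)\in\mathcal P. \tag{3.1}$$

We next show that $\mathcal C$ preserves rank one. Let $G=uv^T$ with unit vectors $u$ and $v$. In orthonormal bases starting with $u$ and $v$, the $(1,1)$ entry of $\mathcal C[G]$ is positive. Let $S$ be its Schur complement. Then (3.1) says that $\operatorname{rank}(S-X')\le k-1$ for every $(m-1)\times(n-1)$ matrix $X'$ of rank at most $k-1$.

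If $S\neq0$, we can make its first $k\le m-1$ singular values positive by changing at most $k-1$ of them. This is a contradiction, so $S=0$ and $\mathcal C[G]$ has rank one.

The last step is a case of the classical description of rank-one preservers (cf. [10]), and positivity allows a short proof. For fixed $u\ne0$, the matrices $\mathcal C[uv^T]$ form a linear space of matrices of rank at most one. They therefore have a common column space or a common row space. The second case is impossible, since a nonzero $v$ orthogonal to that row space would give $\langle uv^T,\mathcal C[uv^T]\rangle_F=0$.

Thus the column space of $\mathcal C[uv^T]$ depends only on $u$. In the same way, its row space depends only on $v$. It follows that $\mathcal C[e_ie_j^T]=c_{ij}a_ib_j^T$, where $(a_i)$ and $(b_j)$ are bases because $\mathcal C$ is onto. Applying $\mathcal C$ to the all-ones matrix shows that $(c_{ij})$ has rank one.

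Hence $\mathcal C$ acts by left and right multiplication, and so does its inverse, say $\mathcal A[X]=LXR$. Symmetry of $\mathcal A$ gives $L^T=\gamma L$ and $R^T=\gamma^{-1}R$ for a scalar $\gamma$. Since $(u^TLu)(v^TRv)>0$ for all nonzero $u$ and $v$, we have $\gamma=1$. After a common change of sign, both matrices are positive definite. ∎

### 3.2 Noiseless case: the number of measurements

Let $K\subseteq\mathbb R^m$ and $K'\subseteq\mathbb R^n$ be subspaces of the same codimension $c<m$. We call the orthogonal projection $\pi$ onto the matrices with columns in $K$ and rows in $K'$ a *compression of order $c$*. Let $\mathcal V$ denote the range of $\mathcal A$, so that $\dim\mathcal V\le d$.

The following lemma iterates a tangent space argument familiar from the theory of linear spaces of matrices of bounded rank [4].

**Lemma 3.2.** *Let $\ell\ge1$. Assume that $\dim(\pi[\mathcal V]\cap\mathcal M_{\le\ell})\ge\Delta(c)$ for every $c<m$ and every compression $\pi$ of order $c$. Then*

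$$d\ge\sum_{0\le i<m/\ell}\Delta(i\ell).$$

*Proof.* Let $\pi$ have order $c$. The semialgebraic set $\pi[\mathcal V]\cap\mathcal M_{\le\ell}$ contains a smooth manifold of dimension at least $\Delta(c)$ on which the rank has a constant value $\ell'\le\ell$. Its tangent space at a point $G$ lies in $\pi[\mathcal V]\cap T_G\mathcal M_{\ell'}$.

If $c+\ell<m$, choose subspaces of $K$ and $K'$ of relative codimension $\ell$ that are orthogonal to the column and row space of $G$, respectively. Let $\pi'$ be the corresponding compression of order $c+\ell$. If $c+\ell\ge m$, let $\pi'=0$.

In both cases $\pi'\pi=\pi'$, and $\pi'$ annihilates $T_G\mathcal M_{\ell'}$ by (2.1). Therefore

$$\dim\pi[\mathcal V]\ge\Delta(c)+\dim\pi'[\mathcal V].$$

The assertion follows by iteration, starting from $\pi=\mathsf{Id}$. ∎

We begin with rank one.

**Theorem 3.3.** *Assume $\lambda(\mathcal A,1)>0$. For almost every $X^*\in\mathcal M_1$, the matrix $B=\mathcal A[X^*]$ has rank at least $mn/d$, and $f_{\mathcal A,B}$ has at least $mn/d$ critical points on $\mathcal M_1$.*

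*Proof.* Let $\ell$ be the largest rank in $\mathcal A[\mathcal M_1]$. It is attained for almost every target, and then $\nu=\ell$. By Proposition 2.3 it suffices to show that $d\ell\ge mn$.

Fix a compression $\pi$ of order $c$ and put $\mathcal A'=\pi\mathcal A$. Choose $u\in K$ and $v\in K'$ such that $G=\mathcal A'[uv^T]$ has the largest possible rank $\ell'$. Then $1\le\ell'\le\min(\ell,m-c)$. Since $\lambda(\mathcal A,1)>0$, the spaces

$$\mathcal W_1=\{\mathcal A'[xv^T]:x\in K\},\qquad \mathcal W_2=\{\mathcal A'[uy^T]:y\in K'\}$$

have dimensions $m-c$ and $n-c$. We claim that $\dim(\mathcal W_1\cap\mathcal W_2)\le\ell'$.

Suppose not. Then there are $0\ne x\in K$ and $y_0\in K'$ with

$$x^TG=0,\qquad \mathcal A'[xv^T]=\mathcal A'[uy_0^T].$$

Also $\ell'<n-c$, so there is $0\neq y\in K'$ with $Gy=0$. By maximality of $\ell'$, the matrices

$$\Gamma(\sigma,\tau)=\mathcal A'\big[(u+\tau x)(v+\sigma y-\tau y_0)^T\big]$$

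lie in $\mathcal M_{\ell'}$ for small $\sigma$ and $\tau$. Hence

$$\partial_\tau\Gamma(\sigma,0)=\sigma\,\mathcal A'[xy^T]$$

is tangent to $\mathcal M_{\ell'}$ at $\Gamma(\sigma,0)$. Dividing by $\sigma$ and letting $\sigma\to0$ gives $\mathcal A'[xy^T]\in T_G\mathcal M_{\ell'}$. But $xy^T$ is orthogonal to this tangent space. Thus $\langle xy^T,\mathcal A[xy^T]\rangle_F=0$, a contradiction.

The differential of $(x,y)\mapsto\mathcal A'[xy^T]$ at $(u,v)$ has range $\mathcal W_1+\mathcal W_2$. Lemma 3.2 therefore applies with

$$\Delta(c)=m+n-2c-\min(\ell,m-c).$$

For $c+\ell<m$ we have

$$\ell\Delta(c)=(m-c)(n-c)-(m-c-\ell)(n-c-\ell),$$

and otherwise $\ell\Delta(c)=\ell(n-c)\ge(m-c)(n-c)$. The sum telescopes to $d\ell\ge mn$. ∎

For $k>1$ the critical points of lower rank depend on the target in an unknown way. We avoid this difficulty by bounding the rank of the residual on all of $\mathcal M_{\le k-1}$.

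**Theorem 3.4.** *Let $k\le s\le2k-1$ and assume $\lambda(\mathcal A,2s)>0$. Let $q$ be the smallest positive integer with*

$$q\ \ge\ \frac{s-k+1}{s}\cdot\frac{m(n-s-k+1)}{d}. \tag{3.2}$$

*Then almost every $X^*\in\mathcal M_k$ satisfies*

$$\operatorname{rank}(\mathcal A[X^*-X])\ge q\quad\text{for all }X\in\mathcal M_{\le k-1}. \tag{3.3}$$

*For these targets, $f_{\mathcal A,\mathcal A[X^*]}$ has at least $q$ critical points on $\mathcal M_k$. If all its critical points on $\mathcal M_k$ are nondegenerate, then at least $p_i$ of them have index $i$ for each $i<q$, and their total number is at least*

$$\frac1{k!}\binom{q+k-1}{k}\ \ge\ \frac{q^k}{(k!)^2}.$$

*Proof.* For $q=1$, (3.3) follows from injectivity. Let $q\ge2$. Then $d<mn$, so $\mathcal A$ is singular, and the hypothesis forces $m>2s$. Put

$$\ell=q-1,\qquad t=s-k+1,\qquad \mathcal S=\mathcal V\cap\mathcal M_{\le\ell},\qquad \mathcal Y_j=\mathcal A[\mathcal M_{\le j}].$$

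Suppose that (3.3) fails on a set of positive measure. Then $\mathcal Y_k\subseteq\overline{\mathcal Y_{k-1}+\mathcal S}$. Adding $\mathcal Y_{j-k}$ gives $\mathcal Y_j\subseteq\overline{\mathcal Y_{j-1}+\mathcal S}$ for all $j\ge k$. Consequently,

$$\mathcal Y_s\subseteq\overline{\mathcal Y_{k-1}+\mathcal S+\dots+\mathcal S},$$

with $t$ copies of $\mathcal S$. Every compression $\pi$ therefore satisfies

$$\dim\pi[\mathcal Y_s]\le(k-1)(m+n-k+1)+t\dim\pi[\mathcal S]. \tag{3.4}$$

Let $\pi$ have order $c<mt/s$. Then

$$m-c>m(k-1)/s\ge2(k-1)\ge s-1,$$

so $m-c\ge s$. Since $\lambda(\mathcal A,2s)>0$, the map $\pi\mathcal A$ is injective on the matrices of rank at most $s$ in the range of $\pi$. Hence

$$\dim\pi[\mathcal Y_s]\ge s(m+n-2c-s). \tag{3.5}$$

Comparing (3.4) and (3.5) yields

$$\dim\pi[\mathcal S]\ge\varphi(c):=m+n-s-k+1-\frac{2sc}{t}.$$

As $\pi[\mathcal S]\subseteq\pi[\mathcal V]\cap\mathcal M_{\le\ell}$, we can apply Lemma 3.2 with $\Delta(c)=\max(\varphi(c),0)$ for $c<mt/s$, and $\Delta(c)=0$ otherwise. This function is nonnegative and nonincreasing. Therefore

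$$d\ell\ge\int_0^{mt/s}\varphi(c)\,dc=\frac ts\,m(n-s-k+1).$$

So $\ell=q-1$ satisfies (3.2), contrary to the choice of $q$. This proves (3.3).

We also have $q\le m-k+1$. Indeed, for $q\ge2$, injectivity of $\mathsf F$ on the matrices supported in $2s$ fixed rows gives $d\ge2sn$. Thus $q\le\lceil m/2\rceil$, while $k<m/2$. Hence (3.3) implies $\nu\ge q$, and Proposition 2.3 applies.

For $i<q$ the size restriction in the definition of $p_i$ is inactive. So $\sum_{i<q}p_i$ counts the $k$-tuples of nonnegative integers with sum less than $q$, up to permutation. There are $\binom{q+k-1}{k}$ such tuples, which gives the last assertion. ∎

The choice $s=k$ needs only injectivity on $\mathcal M_{\le k}$ and gives $q\ge m(n-2k+1)/(kd)$. The choice $s=2k-1$ gives the bound stated in the introduction.

As a concrete case, take $m=n=10^4$, $k=2$ and $d=10^5$. For any operator with $\lambda(\mathcal A,6)>0$, almost every noiseless problem has at least $667$ critical points. If they are nondegenerate, there are more than $10^5$.

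### 3.3 General case

When the data or the operator are generic, $\nu$ takes its largest value.

**Theorem 3.5.** *Consider either of the following situations.*

(a) *$\mathsf F$ is fixed with $\lambda(\mathcal A,2k)>0$, and $b$ varies in $\mathbb R^d$.*

(b) *$X^*\in\mathcal M_k$ is fixed, $b=\mathsf F[X^*]$, and $\mathsf F$ varies in the open set where $\lambda(\mathcal A,2k)>0$.*

*For almost every value of the parameter, all critical points on $\mathcal M_k$ are nondegenerate, and at least $p_i$ of them have index $i$ for every $i$. In particular, their number is at least $\binom mk$.*

*Proof.* We use two kinds of vector bundles, with fibers $\mathcal T\subseteq\mathcal M_{\le2k}$. The first is the tangent bundle of $\mathcal M_k$, with the point $X^*$ removed in case (b).

The second is defined for each $j<k$. Its base consists of the pairs $(X,x)$, where $X\in\mathcal M_j$ and $x$ is a unit vector with $x^TX=0$. Its fibers are

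$$\mathcal T=T_X\mathcal M_j+\{xv^T:v\in\mathbb R^n\}.$$

In each bundle consider the section $\mathsf P_{\mathcal T}[G]$, the orthogonal projection of the residual onto the fiber. At a zero of this section, its derivative with respect to the parameter is onto $\mathcal T$. In case (a) the derivative is $-\mathsf P_{\mathcal T}\mathsf F^T$, which is onto because $\mathsf F$ is injective on $\mathcal T$.

In case (b), put $E=X-X^*$ and vary $\mathsf F$ in the direction $\mathsf F[E]\langle W,\cdot\rangle_F$, where $W\in\mathcal T$. The derivative of $G=\mathsf F^T\mathsf F[E]$ is

$$\|\mathsf F[E]\|^2W+\langle W,E\rangle_F\,G.$$

At a zero of the section its projection is $\|\mathsf F[E]\|^2W$, and $\mathsf F[E]\neq0$.

By parametric transversality, all these sections are transverse to zero for almost every parameter. For the first bundle this means that the critical points are nondegenerate. The omitted point $X^*$ is nondegenerate too, since its Hessian is the restriction of the form of $\mathcal A$ to the tangent space.

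For the second bundle, the base has dimension $\dim\mathcal M_j+m-j-1$, and the fiber has the larger dimension $\dim\mathcal M_j+n-j$. So the section has no zeros. At a critical point on $\mathcal M_j$, no nonzero vector is then orthogonal to the columns of both $X$ and $G$. This means $\operatorname{rank}(G)=m-j$. Thus $\nu=m-k+1$, and Proposition 2.3 completes the proof. ∎

In particular, among all inner products on $\mathbb R^{m\times n}$, the Frobenius inner product has the fewest critical points for rank-$k$ approximation of generic data.

## 4 Examples

### 4.1 Equality in rank one

**Proposition 4.1.** *For every $m\ge2$ there are $n$, $d$ and an operator with $\lambda(\mathcal A,1)>0$ such that almost every rank-one target has exactly $\lceil mn/d\rceil=m$ critical points.*

*Proof.* By the Hurwitz–Radon theorem [15], for every sufficiently large power of two $N$ there are matrices $J_1,\dots,J_m\in\mathbb R^{N\times N}$ with $\|\sum_iu_iJ_iv\|=\|u\|\|v\|$ for all $u$ and $v$. Let $n=m+N$, and write $X=[X'\ X'']$ with $X'\in\mathbb R^{m\times m}$. Define $\mathcal A$ by

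$$\langle X,\mathcal A[X]\rangle_F=\|X'\|_F^2+2\sum_{i=2}^mc_i(X_{11}X_{ii}-X_{1i}X_{i1})+\Big\|\sum_{i=1}^mJ_i(X'')^Te_i\Big\|^2,$$

where the $c_i>0$ are small and distinct. This operator is positive semidefinite of rank $d=m^2+N$. Hence $\lceil mn/d\rceil=m$ for large $N$.

On rank-one matrices the quadratic form equals $\|X\|_F^2$. The critical points on $\mathcal M_1$ are therefore those of the Euclidean distance to $B$. For $X^*=e_1e_1^T$, the matrix $B$ has the distinct positive singular values $1,c_2,\dots,c_m$. Having $m$ distinct positive singular values is a Zariski open condition, so it holds for almost every target. Each such $B$ gives exactly $m$ critical points. ∎

### 4.2 Operators with small RIP constants

We now show that the exponent $k$ in Theorem 3.4 is optimal, even under arbitrarily strong RIP assumptions. For a diagonal matrix $D\in\mathbb R^{m\times n}$, let $D_I$ be obtained by keeping only the diagonal entries with indices in $I$.

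**Lemma 4.2.** *Let the diagonal entries of $D$ satisfy $|\beta_{i+1}|\le|\beta_i|/2$. For every $X\in\mathcal M_j$ there is a set $I$ of $j$ indices with*

$$\|X-D_I\|_F\le5\,\|\mathsf P_{T_X\mathcal M_j}[X-D]\|_F.$$

*Proof.* After changing signs of rows we may assume $\beta_i\ge0$. Put $Y=D+\mathsf P_{T_X\mathcal M_j}[X-D]$. Since $Y-X$ is orthogonal to the tangent space, $X$ is a sum of $j$ terms of an SVD of $Y$. Let $I$ be their indices.

Let $\psi$ be the piecewise linear function with $\psi(0)=0$, with $\psi(\beta_i)=\beta_i$ for $i\in I$, and with $\psi(\beta_i)=0$ otherwise. Extend it by a constant beyond $\beta_1$. It is $2$-Lipschitz.

A real Lipschitz function that vanishes at zero, applied to singular values, has the same Lipschitz constant in the Frobenius norm [1]. Thus $\|\psi(Y)-D_I\|_F\le2\|Y-D\|_F$. By Mirsky's inequality for singular values, we also have

$$\|X-\psi(Y)\|_F\le3\Big(\sum_i(\sigma_i(Y)-\beta_i)^2\Big)^{1/2}\le3\|Y-D\|_F.$$

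Adding both estimates proves the lemma. ∎

**Proposition 4.3.** *For $0<\delta\le1/5$ there is a constant $C_\delta$ with the following property. For all $k<m\le n$ there are an operator with $\delta_{4k}\le\delta$ and $d\le C_\delta kn$, and a nonempty open set of targets in $\mathcal M_k$, for which the critical points are nondegenerate and their number is exactly*

$$\binom mk\le\Big(eC_\delta\,\frac{mn}{d}\Big)^k.$$

*Proof.* A random map whose squared norm concentrates around $\|X\|_F^2$ for each fixed $X$, with failure probability exponentially small in the number of measurements, attains any prescribed RIP constant of order $4k$ with $O(kn)$ measurements [3, Theorem 2.3]. We apply this to the map that records the diagonal of $X$ and takes normalized Gaussian measurements of its off-diagonal part. This gives an operator $\mathcal A_1$ with $\delta_{4k}\le\delta/2$ that fixes every diagonal matrix.

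Let $D_0$ have diagonal entries $3^{-i}$, and set

$$X^*=(D_0)_{\{1,\dots,k\}},\qquad S=\delta D_0,\qquad \mathcal A=\mathcal A_1+\langle S,\cdot\rangle_F\,S.$$

Then $\mathcal A$ uses one more measurement and satisfies $\delta_{4k}\le\delta$. The residual at $X$ equals $\mathcal A_1[X]-D$, where

$$D=X^*+\theta S,\qquad \theta=\langle S,X^*-X\rangle_F.$$

Let $X$ be a critical point on $\mathcal M_j$, with $j\le k$. Since $\mathsf F[X]$ is orthogonal to $\mathsf F[X-X^*]$, we have

$$|\theta|\le\|\mathsf F[X-X^*]\|\le\|\mathsf F[X^*]\|\le1.$$

So $D$ satisfies the hypothesis of Lemma 4.2. With the resulting set $I$, criticality gives

$$\mathsf P_{T_X\mathcal M_j}[X-D]=\mathsf P_{T_X\mathcal M_j}(\mathsf{Id}-\mathcal A_1)[X-D_I].$$

Both $X-D_I$ and all tangent vectors have rank at most $2k$. By polarization of the RIP bound [17, Lemma 3.4], the right side has norm at most $\frac\delta2\|X-D_I\|_F$. Since $5\delta/2<1$, Lemma 4.2 forces $X=D_I$. Solving for $\theta$ gives

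$$\theta=\frac{\langle S,X^*-X^*_I\rangle_F}{1+\|S_I\|_F^2}.$$

This number is positive unless $I=\{1,\dots,k\}$, in which case $X=X^*$. Conversely, these formulas define a critical point of rank $|I|$ for every $I$ with $|I|\le k$. There are thus exactly $\binom mk$ critical points on $\mathcal M_k$. For $j<k$ the residual $D_I-D$ has rank $m-j$, so $\nu=m-k+1$.

Let $\beta_i$ be the diagonal entries of $D$. By [17, (2.12)], the Hessian at $X=D_I\in\mathcal M_k$ is

$$\mathcal H_X[Z,Z]=\langle Z,\mathcal A[Z]\rangle_F-2\sum_{i\in I,\ j\notin I}\frac{\beta_j}{\beta_i}Z_{ij}Z_{ji}.$$

With $\mathsf{Id}$ in place of $\mathcal A$, its eigenvalues are $1$ and $1\pm\beta_j/\beta_i$, all of modulus at least $1/2$. Using $\mathcal A$ changes them by at most $\delta$, so $X$ is nondegenerate.

By Lemma 2.2, $g$ is a Morse function on the compact manifold $\mathrm{Gr}$, and all its critical points are proper. These properties and the number of critical points persist under small changes of the target. Finally, $\binom mk\le(em/k)^k$ and $m/k\le C_\delta mn/d$. ∎

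*Remark 4.4.* With $S=0$, the same argument shows that $X^*$ is the only critical point on $\mathcal M_k$ for the operator $\mathcal A_1$. The exceptional null sets of targets in Section 3 therefore cannot be omitted.

## 5 Conclusion

Among operators that identify rank-$k$ matrices, the absence of additional critical points is specific to the Euclidean distance, up to changes of bases. An RIP can make all other critical points strict saddles, but no compressive design removes them for typical targets. In rank one their number is bounded below by the compression ratio, with an optimal constant. For fixed rank $k$ and nondegenerate critical points, the optimal bound in terms of this ratio has order $(mn/d)^k$.

Two points remain open. Our lower and upper bounds differ by a factor of order $(k!)^2$, up to exponentials in $k$. Without nondegeneracy, we have proved only a bound that is linear in $mn/d$.

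## References

[1] F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proc. Amer. Math. Soc.*, 144:1867–1875, 2016.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57(4):2342–2359, 2011.

[4] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.

[5] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. arXiv:1812.00404.

[6] U. Helmke and M. A. Shayman. Critical points of matrix least squares distance functions. *Linear Algebra Appl.*, 215:1–19, 1995.

[7] K. Kozhasov, A. Muniz, Y. Qi, and L. Sodomaco. On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105.

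[8] D. Kunin, J. M. Bloom, A. Goeva, and C. Seed. Loss landscapes of regularized linear autoencoders. arXiv:1901.08168.

[9] J. H. Manton, R. Mahony, and Y. Hua. The geometry of weighted low-rank approximations. *IEEE Trans. Signal Process.*, 51(2):500–514, 2003.

[10] M. Marcus and B. N. Moyls. Transformations on tensor product spaces. *Pacific J. Math.*, 9:1215–1221, 1959.

[11] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[12] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[13] J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

[14] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 35(4):1521–1542, 2014.

[15] D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.

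[16] M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. arXiv:1910.01671.

[17] A. Uschmajew and B. Vandereycken. On critical points of quadratic low-rank matrix optimization problems. MPI MiS Preprint 58/2018, revised version, March 2020.

[18] T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.
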